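# ON ESTIMATING AN ISOTONE DENSITY ON WIENER SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Robertson [18] found the maximum likelihood estimate of a density which is measurable with respect to a complete σ-lattice. He works on an abstract measure space in which any two points have a least upper bound, but proves consistency only on a finite set, an interval and a square. Continuous functions, ordered pointwise, also have least upper bounds. What does the estimate do when each observation is a curve? We study this question when the underlying measure is that of Brownian motion.

Fix $0<a<b$. Let $\Omega=C[a,b]$, and let $\mu$ be the law of the restriction to $[a,b]$ of a standard Brownian motion started at time zero. Let $\mathcal L$ consist of the sets $L$ such that $x\in L$ and $x\le y$ imply $y\in L$. The $\mathcal L$-measurable functions are the isotone ones. The observations $\omega_1,\omega_2,\dots$ are independent with density $f$ relative to $\mu$, and $\hat f_n$ is Robertson's estimate based on the first $n$ of them. One absolute constant enters the answer.

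DEFINITION 1.1. Let $D(R)$ be the infimum of $E\max_{[0,1]}(B-B')$ over all couplings of two standard Brownian motions whose mutual information is at most $R$. Put $\kappa=\sup_{R>0}R^{1/2}D(R)$.

It will be seen that $0<\kappa<\infty$. Define $T>0$ and a circular arc $h$ by
$$\cosh^2T=b/a,\qquad h(t)=[b(b-a)-(b-t)^2]^{1/2}.$$
Let $Z(x)$ be the positive multiple of $\int_a^b x(t)h(t)^{-3}dt$ which is standard normal under $\mu$.

Section 2 shows that $\hat f_n$ exists, and Section 3 constructs the couplings on which its analysis rests. In Section 4 we show that $\hat f_n$ is consistent in $L_1(\mu)$ for every isotone $f$. For every bounded isotone $f$, its error lies between the orders $(\log n)^{-1/2}$ and $(\log n)^{-1/4}$. For $f\equiv1$ we find the error to first order, and it is not random: with probability one,
$$(\log n)^{1/2}(\hat f_n-1)\to\kappa TZ\quad\text{in }L_1(\mu).$$
Thus, given pure Brownian motion, the estimate reports a drift, and the drift has the shape of the arc $h$. The same argument shows that among $n$ independent paths with law $\mu$, the largest family in which every two paths cross has size asymptotic to $\kappa Tn(2\pi\log n)^{-1/2}$.

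In Section 5 we prove that the minimax $L_1$ risk, over the isotone densities bounded by a fixed $M>1$, is of exact order $(\log n)^{-3/2}$. So the risk of maximum likelihood exceeds the minimax risk by a factor of order at least $\log n$ at *every* density in the class. Section 6 contains remarks on other underlying measures.

The earlier rate results known to us for this estimate are finite dimensional. Polonik [17] and Gao and Wellner [9] give upper bounds, and Biau and Devroye [2] find the minimax $L_1$ rate $n^{-1/(d+2)}$ on $[0,1]^d$. In isotonic regression on the cube, least squares attains the optimal power of $n$ in every dimension [10], [11]. Birgé and Massart [3] constructed classes on which such estimates are suboptimal.

On path space, the Wasserstein distance between Wiener measure and its empirical measure is known to be of order $(\log n)^{-1/2}$; see [4], [6], [12]. Dereich and Scheutzow [8] proved that the quantization error has an exact constant. We need an exact constant for a one-sided problem in which both marginals are prescribed. Problems of the type in Definition 1.1 occur in coding theory [19].

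We write $P$ for the law of an observation, $P_n$ for the empirical measure, $\|\cdot\|_1$ for the norm of $L_1(\mu)$, and $\|\cdot\|$ for the supremum norm. Constants $C$ may depend on $a$, $b$ and $M$. Throughout,
$$\varepsilon_n=\kappa(\log n)^{-1/2},\qquad g=TZ.$$

**2. The estimate on Wiener space.** We first check the hypotheses of [18], taking the $\mu$-completion of the Borel sets as σ-field.

REMARK 2.1. Every $L\in\mathcal L$ has a null boundary, and so is measurable. Indeed, adding a constant $\delta>0$ carries the closure of $L$ into its interior. This translation affects only the law of $x(a)$ and not that of the increments, so it changes $\mu$ by $O(\delta)$ in total variation.

The σ-lattice $\mathcal L$ is closed under arbitrary unions and intersections, and the pointwise maximum is a least upper bound. Put $L(x)=\{y:y\ge x\}$. The sets $L(\omega_1),\dots,L(\omega_n)$ cut their union into finitely many nonempty cells. Each cell has a least element $x$ and contains the open set $\{y:x<y<x+\delta\}$ for small $\delta$. Each cell therefore has positive measure.

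Let $\hat g$ equal $P_n(A)/\mu(A)$ on each cell $A$, and zero elsewhere. Let $\mathcal L_n$ consist of $\Omega$ and the unions of cells which belong to $\mathcal L$. Theorems 3.2 and 3.3 of [18] state that $\hat f_n=E_\mu(\hat g\mid\mathcal L_n)$ maximizes the likelihood among isotone densities. In particular $\hat f_n$ is $\mathcal L_n$-measurable, and $\int_A(\hat g-\hat f_n)d\mu\le0$ for $A\in\mathcal L_n$, with equality for $A=[\hat f_n>t]$.

Any $L\in\mathcal L$ contains $\bigcup_{\omega_i\in L}L(\omega_i)$, which belongs to $\mathcal L_n$ and holds the same observations. Hence
$$\int_L\hat f_n\,d\mu\ge P_n(L)\quad(L\in\mathcal L),\qquad\text{with equality if }L=[\hat f_n>t].\tag{2.1}$$
Nothing else about $\hat f_n$ will be used.

LEMMA 2.1. *There is a linear order isomorphism $x\mapsto u$ of $\Omega$ onto $C[0,1]$ which takes $h$ to a constant, takes $Z$ to $T\int_0^1u$, and takes $\mu$ to the law of*
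$$\sum_{j\ge0}(T^2+\pi^2j^2)^{-1/2}\zeta_je_j .$$
*Here $e_0=1$, $e_j(s)=2^{1/2}\cos\pi js$ for $j\ge1$, and the $\zeta_j$ are independent standard normal variables.*

PROOF. Let $r=b\tanh T$, so that $r^2=b(b-a)$. Put
$$t(s)=b-r\tanh(T-Ts)=\frac{b\cosh Ts}{\cosh T\,\cosh(T-Ts)},\qquad u(s)=\Big(\frac rT\Big)^{1/2}\frac{x(t(s))}{h(t(s))}.$$
Then $t(s)$ increases from $a$ to $b$, and $h(t(s))=r/\cosh(T-Ts)$. For $s\le s'$ the covariance of $u(s)$ and $u(s')$ is
$$\frac{\cosh Ts\,\cosh(T-Ts')}{T\sinh T}.$$
This is the Green function of $T^2-d^2/ds^2$ with Neumann conditions, which gives the expansion. Since $dt/ds=Th^2/r$, the standard normal variable $T\int u$ is a positive multiple of $\int xh^{-3}dt$. ∎

In Sections 3 and 4 we identify $x$ with $u$. Write $u=\xi+v$, where $\xi=\int_0^1u$ and $v$ belongs to the space $\Omega_0$ of continuous functions with integral zero. Under $\mu$ the two parts are independent, $\xi$ has the normal density $\rho$ with variance $T^{-2}$, and $g=T^2\xi$. With $H_z=[\xi>z]$ we have
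$$\int_{H_z}g\,d\mu=\rho(z),\qquad\int g^+d\mu=\rho(0)=T(2\pi)^{-1/2}.\tag{2.2}$$

Let $\nu$ be the law of $v$. Let $\gamma$ be the law of $B-\int_0^1B$, which has the expansion $\sum_{j\ge1}(\pi j)^{-1}\zeta_je_j$. Comparison of the two expansions gives
$$d\nu/d\gamma\le\prod_{j\ge1}(1+T^2/\pi^2j^2)^{1/2}<\infty.\tag{2.3}$$
It also shows that $\nu$ is the image of $\gamma$ under the bounded linear map
$$Sv=v-\sum_{j\ge1}\beta_j\langle v,e_j\rangle e_j,\qquad\beta_j=1-\pi j(T^2+\pi^2j^2)^{-1/2}=O(j^{-2}).\tag{2.4}$$
Finally, put $c(v,v')=\max(v-v')$. Then $\xi+v\le\xi'+v'$ if and only if $\xi'-\xi\ge c(v,v')$.

**3. Couplings with limited information.** Centering is one-to-one on paths which start at zero, and $E\int(B-B')=0$. Hence $D(R)$ is the infimum of $Ec(V,V')$ over pairs with marginals $\gamma$ and mutual information $I(V;V')\le R$.

By Theorem 1.1 of [8], for all large $R$ there is a measurable map $Q$, taking at most $e^R$ values, such that
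$$E\|V-Q(V)\|^2\le C/R\tag{3.1}$$
when $V$ has law $\gamma$. Taking $V'$ to be a conditionally independent copy of $V$ given $Q(V)$, we get $D(R)\le CR^{-1/2}$. As $D$ is bounded, $\kappa<\infty$. For small $R$, Pinsker's inequality shows that $E\min(c,1)$ is close to its value under independence, which is positive. Thus $\kappa>0$.

Divide $[0,1]$ into $m$ equal intervals. Let $v^{(i)}\in\Omega_0$ be obtained by centering the function $s\mapsto m^{1/2}v((i-1+s)/m)$. Under $\gamma$ these $m$ pieces are independent, each with law $\gamma$. Given $v$ and $v'$, let $\Gamma=c(v,v')-(v-v')\ge0$, and let $\Gamma_i$ be the average of $\Gamma$ over the $i$th interval. Then
$$c(v^{(i)},v'^{(i)})\le m^{1/2}\Gamma_i,\qquad m^{-1}\sum_i\Gamma_i=c(v,v').\tag{3.2}$$

LEMMA 3.1. *If $0<\theta<\kappa$, there are Borel sets $A_R\subset\Omega_0$ such that $\gamma(A_R)\to1$ as $R\to\infty$ and, for large $R$,*
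$$(\gamma\times\gamma)\{(v,v')\in A_R\times A_R:\ c(v,v')\le\theta R^{-1/2}\}\le e^{-R}.$$

PROOF. Choose $R_0$ and $d$ with $\theta R_0^{-1/2}<d<D(R_0)$. Let $F_\delta$ be the set of laws on $\Omega_0\times\Omega_0$ under which $Ec\le d$ and both marginals are within Prokhorov distance $\delta$ of $\gamma$. It is weakly closed, because $c$ is continuous and non-negative.

For some $\delta>0$, the infimum over $F_\delta$ of the entropy relative to $\gamma\times\gamma$ exceeds $R_0$. Otherwise, since relative entropy has compact sublevel sets, $F_0$ would contain a law of entropy at most $R_0$. This would give $D(R_0)\le d$.

Put $m=\lceil R/R_0\rceil$. Let $A_R$ consist of those $v$ for which the empirical law of $v^{(1)},\dots,v^{(m)}$ is within $\delta$ of $\gamma$. The law of large numbers gives $\gamma(A_R)\to1$. If $R$ is large and $(v,v')$ lies in the set to be estimated, then by (3.2) the empirical law of the pairs $(v^{(i)},v'^{(i)})$ belongs to $F_\delta$. By Sanov's upper bound for closed sets ([7], Theorem 6.2.10), this has probability at most $e^{-mR_0}$ for large $m$. ∎

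The next two lemmas adapt two devices of [8]: convexity forces the information to concentrate, and a second codebook takes care of atypical paths. By Definition 1.1 we may choose, for each $R$, a pair $(V,V')$ with marginals $\gamma$ such that
$$I(V;V')\le R,\qquad R^{1/2}Ec(V,V')\le\kappa+1/R.$$
Let $p$ be its density relative to $\gamma\times\gamma$.

LEMMA 3.2. *As $R\to\infty$, $R^{-1}\log p(V,V')\to1$ in probability. Moreover,*
$$E|R^{1/2}c(V,V')-\kappa|\to0,\qquad R^{1/2}E|\langle V-V',e_j\rangle|\to0\quad(j\ge1).$$

PROOF. Fix $m$ and put $r=R/m$. Let $p_i$ be the density of $(V^{(i)},V'^{(i)})$ relative to $\gamma\times\gamma$, evaluated at that pair. The $V^{(i)}$ are independent, so $\sum_iI(V^{(i)};V'^{(i)})\le R$. Also $E(\log p_i)^-\le1$. Choose $i$ uniformly at random, independently of the pair, and put
$$X=R^{1/2}\Gamma_i,\qquad Y=r^{-1}(\log p_i)^+.$$
Then $EX\le\kappa+o(1)$ and $EY\le1+o(1)$.

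Let $0<\theta<\kappa$ and $0<y'<y$. By (3.2), $X\ge r^{1/2}c(V^{(i)},V'^{(i)})$. Lemma 3.1 therefore gives
$$\Pr[X<\theta y^{-1/2},\ Y<y']\le2(1-\gamma(A_{yr}))+e^{y'r}e^{-yr}\to0.$$
Countably many such open rectangles cover the region $X^2Y<\kappa^2$. Hence any subsequential limit in law $(X^*,Y^*)$ satisfies $X^{*2}Y^*\ge\kappa^2$ almost surely.

By the inequality of arithmetic and geometric means, $2X^*/\kappa+Y^*\ge3$, with equality only at $(\kappa,1)$. The left side has mean at most $3$. It follows that $(X,Y)\to(\kappa,1)$ in probability. Since $X\ge0$ and $\limsup EX\le\kappa$, also $E|X-\kappa|\to0$. The case $m=1$ gives the first two assertions.

For the third, $\langle V-V',e_j\rangle=-\langle\Gamma,e_j\rangle$. Replace $e_j$ by its averages over the $m$ intervals, which sum to zero. This gives
$$R^{1/2}E|\langle\Gamma,e_j\rangle|\le2^{1/2}E|X-\kappa|+2^{1/2}\pi jm^{-1}EX.$$
Let $R\to\infty$ and then $m\to\infty$. ∎

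LEMMA 3.3. *Let $\eta>0$. For large $R$ there is a pair $(W,W')$ with marginals $\nu$, whose density $p^*$ relative to $\nu\times\nu$ satisfies $\int p^{*2}\le4e^{(1+\eta)R}$, and for which $E|R^{1/2}c(W,W')-\kappa|\to0$.*

PROOF. Let $G=[p(V,V')\le e^{(1+\eta)R}]$, so that $\Pr(G)\to1$. Split the complement of $G$, according to the value of $Q(V')$, into at most $e^R$ events $G_i$, discarding null ones. On $G$ put $V''=V'$. On $G_i$ draw $V''$ afresh from the conditional law of $V'$ given $G_i$. Then $V''$ has law $\gamma$. By (3.1) and Schwarz's inequality,
$$E\|V''-V'\|\le2E[\|V'-Q(V')\|;G^c]=o(R^{-1/2}).$$

The density of $(V,V'')$ is
$$p\,1_{[p\le e^{(1+\eta)R}]}+\sum_i\phi_i(v)\psi_i(v')/\Pr(G_i),$$
where $\phi_i$ and $\psi_i$ are the $\gamma$-densities of $\Pr[V\in\cdot\,,G_i]$ and $\Pr[V'\in\cdot\,,G_i]$. These are at most one and have integral $\Pr(G_i)$, and the $\psi_i$ have disjoint supports. So the squared $L_2$ norm of the sum over $i$ is at most $e^R$. That of the first term is at most $e^{(1+\eta)R}$.

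Put $W=SV$ and $W'=SV''$. Passing to images does not increase the $L_2$ norm of the density. By (2.4),
$$|c(W,W')-c(V,V')|\le2^{1/2}\sum_j\beta_j|\langle V-V',e_j\rangle|+C\|V'-V''\|.$$
Since $|\langle V-V',e_j\rangle|\le2^{1/2}c(V,V')$, Lemma 3.2 and dominated convergence show that the right side has mean $o(R^{-1/2})$. ∎

THEOREM 3.1. *For large $n$ there is a Borel function $K=K_n\ge0$ on $\Omega\times\Omega$, vanishing unless $x<y$ everywhere, whose marginals $K_1(x)=\int K(x,y)\mu(dy)$ and $K_2(y)=\int K(x,y)\mu(dx)$ satisfy*
$$K_1\le1,\qquad\|1-K_1\|_1=o(\varepsilon_n),\qquad\|K_2-1-\varepsilon_ng\|_1=o(\varepsilon_n),$$
*and for which $\iint K^2d\mu\,d\mu\le n\varepsilon_n^4$.*

PROOF. With $R=(1-\eta)\log n$, Lemma 3.3 gives $\int p^{*2}\le4n^{1-\eta^2}$. Letting $\eta$ tend to zero slowly enough, we obtain pairs with
$$\int p^{*2}\le n\exp\{-(\log n)^{2/3}\},\qquad E|c(W,W')-\varepsilon_n|=o(\varepsilon_n).$$
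Take $\xi$ with density $\rho$ and $U$ uniform on $(0,\varepsilon_n^2)$, independent of each other and of $(W,W')$. Consider the paths
$$\xi+W\qquad\text{and}\qquad\xi+c(W,W')+U+W'.$$
The first has law $\mu$ and lies strictly below the second. Their joint density relative to $\mu\times\mu$ is
$$K^0(\xi+v,\xi'+v')=\frac{p^*(v,v')\,1_{[0<\xi'-\xi-c(v,v')<\varepsilon_n^2]}}{\varepsilon_n^2\,\rho(\xi')}.$$

Conditioning on $(W,W',U)$ shows that the law of the second path is within $CE|c(W,W')+U-\varepsilon_n|=o(\varepsilon_n)$, in total variation, of the law of $\xi+\varepsilon_n+W'$. The latter has $\mu$-density $\rho(\xi-\varepsilon_n)/\rho(\xi)$, which differs from $1+\varepsilon_ng$ by $O(\varepsilon_n^2)$ in $L_1$.

Let $K=K^0$ where $|\xi'|\le(\log n)^{1/4}$, and $K=0$ elsewhere. By the comparison just made, the mass removed is $o(\varepsilon_n)$. This proves the assertions on the marginals, after a change on a null set. The last assertion holds because $K\le p^*\exp\{C(\log n)^{1/2}\}$. ∎

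**4. Consistency and the limiting error.** We shall use the following consequence of the bounded differences inequality [15] and the Borel–Cantelli lemma. If changing one observation changes a statistic $Y_n$ by at most $C/n$, then $Y_n-EY_n=o(\varepsilon_n)$ with probability one. The smoothing in the next proof is a form of Wyner's covering argument [20].

LEMMA 4.1. *For any density $f$, isotone or not, and any $M\ge1$, with probability one*
$$\sup_{L\in\mathcal L}\Big[P_n(L)-P(L)-M\varepsilon_n\int_Lg\,d\mu\Big]\le\int(f-M)^+d\mu+o(\varepsilon_n).$$

PROOF. Put $w=\min(1,M/f)$, $q_n(y)=n^{-1}\sum_iw(\omega_i)K(\omega_i,y)$ and $q=Eq_n$. If $x\in L$, then $K(x,\cdot)$ vanishes off $L$. Hence
$$P_n(L)\le\int_Lq_n\,d\mu+\int(1-wK_1)\,dP_n,$$
$$\int_Lq\,d\mu\le P(L)+M\iint_{x\notin L,\,y\in L}K=P(L)+M\int_L(K_2-K_1)\,d\mu.$$
By Theorem 3.1 the supremum is at most $Y_n+o(\varepsilon_n)$, where
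$$Y_n=\int(1-wK_1)\,dP_n+\|q_n-q\|_1.$$
The first term has mean at most $\int(f-M)^+d\mu+M\|1-K_1\|_1$. The second has mean at most
$$\Big(\int\operatorname{Var}q_n\,d\mu\Big)^{1/2}\le\Big(Mn^{-1}\iint K^2\Big)^{1/2}\le M^{1/2}\varepsilon_n^2.$$
Changing one observation changes $Y_n$ by at most $3/n$. ∎

The reflection $x\mapsto-x$ preserves $\mu$ and takes complements of members of $\mathcal L$ into $\mathcal L$. Apply the lemma to the reflected sample as well. By (2.2), with probability one,
$$\Delta_n=\sup_{L\in\mathcal L}|P_n(L)-P(L)|\le M\rho(0)\varepsilon_n+\int(f-M)^+d\mu+o(\varepsilon_n).\tag{4.1}$$

If $f$ is bounded and isotone, the density of $\xi$ under $P$ is $\rho$ times a non-decreasing function. Let $\rho_f$ be its left continuous version.

LEMMA 4.2. *Let $f$ be bounded and isotone, let $z$ be real, and let $0<\theta<1$. There are random sets $L_n\in\mathcal L$ containing $H_z$ such that, with probability one,*
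$$\mu(L_n-H_z)=o(\varepsilon_n),\qquad\liminf_n\varepsilon_n^{-1}[P_n(L_n)-P(L_n)]\ge\theta\rho_f(z).$$

PROOF. Choose $\eta>0$ with $\theta(1+2\eta)^{1/2}<1$. Apply Lemma 3.1 with $\kappa\theta(1+2\eta)^{1/2}$ in place of $\theta$ and with $R=(1+2\eta)\log n$. Put
$$\Sigma=[z-\theta\varepsilon_n<\xi\le z],\qquad\Sigma'=\Sigma\cap[v\in A_R].$$
By independence and (2.3), $\mu(\Sigma-\Sigma')=o(\varepsilon_n)$. If $\xi+v\le\xi'+v'$ and both paths lie in $\Sigma'$, then $c(v,v')\le\theta\varepsilon_n$. Lemma 3.1 and (2.3) therefore give
$$\int_{\Sigma'}\mu(L(x)\cap\Sigma')\,\mu(dx)\le Cn^{-1-2\eta}.\tag{4.2}$$

Let $\Sigma''$ be the part of $\Sigma'$ on which the integrand is at most $n^{-1-\eta}$. Then $\mu(\Sigma'-\Sigma'')\le Cn^{-\eta}$. Define
$$L_n=H_z\cup\bigcup_{i\le n,\ \omega_i\in\Sigma''}L(\omega_i).$$
The set $L_n-H_z$ lies in $\Sigma$, and its measure is at most $\mu(\Sigma-\Sigma')+n^{-\eta}=o(\varepsilon_n)$. On the other hand, with probability one,
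$$P_n(L_n)\ge P_n(H_z\cup\Sigma'')=P(H_z)+P(\Sigma)+o(\varepsilon_n).$$
Since $f$ is bounded and $P(\Sigma)/\varepsilon_n\to\theta\rho_f(z)$, the lemma follows. ∎

THEOREM 4.1. *If $f$ is isotone, then $\|\hat f_n-f\|_1\to0$ with probability one. If $f$ is also bounded, then with probability one $\|\hat f_n-f\|_1=O((\log n)^{-1/4})$ and*
$$\liminf_n\,(\log n)^{1/2}\|\hat f_n-f\|_1\ge2\kappa\sup_z\rho_f(z)>0.$$

PROOF. Put $\phi=\min(\hat f_n,M)$ and $\psi=\min(f,M)$. Integrating (2.1) over level sets gives $\int\phi\hat f_n\,d\mu=\int\phi\,dP_n$ and $\int\psi\hat f_n\,d\mu\ge\int\psi\,dP_n$. Hence
$$\int(\phi-\psi)^2d\mu\le\int(\phi-\psi)(\hat f_n-f)\,d\mu\le\int(\phi-\psi)\,d(P_n-P)\le2M\Delta_n.$$
Consequently
$$\|\hat f_n-f\|_1=2\int(f-\hat f_n)^+d\mu\le2\int(f-M)^+d\mu+2(2M\Delta_n)^{1/2}.$$
By (4.1), $\Delta_n\to0$ for every $f$, and $\Delta_n=O(\varepsilon_n)$ for bounded $f$. This proves the first two assertions.

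By (2.1), $\|\hat f_n-f\|_1\ge2[P_n(L_n)-P(L_n)]$. The last assertion now follows from Lemma 4.2. ∎

THEOREM 4.2. *If $f\equiv1$, then with probability one $(\log n)^{1/2}(\hat f_n-1)\to\kappa TZ$ in $L_1(\mu)$. In particular,*
$$(\log n)^{1/2}\|\hat f_n-1\|_1\to(2/\pi)^{1/2}\,\kappa\,\operatorname{arcosh}\sqrt{b/a}.$$

PROOF. Put $g_n=(\hat f_n-1)/\varepsilon_n$. Only countably many null sets are discarded below. For $L=[g_n>r]$, equality in (2.1) and Lemma 4.1 with $M=1$ give
$$\int(g_n-r)^+d\mu=\varepsilon_n^{-1}[P_n(L)-\mu(L)]-r\mu(L)\le\int(g-r)^+d\mu+o(1).\tag{4.3}$$

For the sets of Lemma 4.2 and any $r>0$,
$$\int_{L_n-H_z}g_n\,d\mu\le r\mu(L_n-H_z)+\int(g_n-r)^+d\mu.$$
Let $n\to\infty$ and then $r\to\infty$. By (4.3), the left side has upper limit at most zero. Now (2.1), Lemma 4.2 with $\theta\uparrow1$, and (2.2) give
$$\liminf_n\int_{H_z}g_n\,d\mu\ge\rho(z)=\int_{H_z}g\,d\mu.\tag{4.4}$$

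Take $r$ rational and $z=r/T^2$, so that $H_z=[g>r]$. By (4.3) and (4.4),
$$\limsup_n\int\big[(g_n-r)^+-(g_n-r)1_{[g>r]}\big]d\mu\le0.$$
The integrand is non-negative, and it equals $|g_n-r|$ wherever $r$ lies strictly between $g_n$ and $g$. As this holds for every rational $r$, $g_n\to g$ in measure. Finally, $\int g_n\,d\mu=0$, so (4.3) with $r=0$ gives $\limsup\|g_n\|_1\le\|g\|_1$. Scheffé's lemma yields convergence in $L_1$. ∎

By Lemma 2.1, $1+\varepsilon_ng$ is to first order the density of the translate of $\mu$ by a positive multiple of $\varepsilon_nh$. This is the drift mentioned in Section 1.

Say that two paths *cross* if their difference takes both signs. Let $N_n$ be the largest number of paths among $\omega_1,\dots,\omega_n$ of which every two cross.

THEOREM 4.3. *If $f\equiv1$, then $N_n\sim\kappa Tn(2\pi\log n)^{-1/2}$ with probability one.*

PROOF. Changing one observation changes $N_n$ by at most one. It is therefore enough to show that $EN_n\sim n\varepsilon_n\rho(0)$.

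Take $z=0$ in the proof of Lemma 4.2. The expected number of observations in $\Sigma'$ is $n\varepsilon_n(\theta\rho(0)+o(1))$. By (4.2), the expected number of comparable pairs among them is $O(n^{1-2\eta})$. Delete one member of each such pair and let $\theta\uparrow1$. This gives the lower bound.

For the upper bound, let $r_i$ and $s_j$ be the row and column sums of the matrix with entries $n^{-1}K(\omega_i,\omega_j)$. Let $A$ index a family of pairwise crossing observations, and let $U$ index the observations in $\bigcup_{i\in A}L(\omega_i)$. If $i\in U$ and $K(\omega_i,\omega_j)>0$, then $j\in U-A$. Hence $\sum_Ur_i\le\sum_{U-A}s_j$, and so
$$N_n\le\sum_i(1-r_i)^++\sum_j(s_j-1)^+.$$
Conditioning on $\omega_i$ and using $\iint K^2\le n\varepsilon_n^4$, we find that $E|r_i-K_1(\omega_i)|$ and $E|s_i-K_2(\omega_i)|$ are at most $\varepsilon_n^2+1/n$. Theorem 3.1 now gives $EN_n\le n\varepsilon_n(\int g^+d\mu+o(1))$, and (2.2) completes the proof. ∎

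**5. The minimax rate.** We return to the original coordinates. Let $\mathcal F_M$ be the class of isotone densities bounded by $M$. The following lemma bounds a spectrum by means of influences, as Bshouty and Tamon [5] did for monotone Boolean functions. The influences are the Gaussian ones of [13]. Weighted Hermite expansions are used for Lipschitz maps in [1] and [14].

LEMMA 5.1. *For each integer $k\ge1$ there is a subspace of $L_2(\mu)$, of dimension at most $e^{Ck}$, from which every indicator $1_L$, $L\in\mathcal L$, has squared distance at most $Ck^{-3/2}$.*

PROOF. We may suppose that $k=2^J$ and, by Remark 2.1, that $L$ is closed. Write $x=\sum\zeta_i\Lambda_i$ for the Lévy–Ciesielski expansion, with independent standard normal $\zeta_i$. Let $I_0$ index the constant $\Lambda_0=a^{1/2}$, the linear function and the first tent. For $j\ge1$ let $I_j$ index the $2^j$ tents of generation $j$. All the $\Lambda_i$ are non-negative, and $\sum_{I_j}\Lambda_i\le C2^{-j/2}\Lambda_0$.

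Since $F=1_L$ is isotone, for $t>0$ we have
$$EF\Big(x+t\sum_{I_j}\Lambda_i\Big)\le EF(x+tC2^{-j/2}\Lambda_0),$$
where $x$ has law $\mu$. Differentiation at $t=0$ gives
$$\sum_{i\in I_j}E(\zeta_iF)\le C2^{-j/2}E(\zeta_0F)\le C2^{-j/2}.\tag{5.1}$$

Next let $b_m$ be the coefficients of $1_{[\zeta>z]}$ in the orthonormal Hermite polynomials, and let $\varphi$ be the standard normal density. For $0\le r<1$, the sum $\sum b_m^2r^m$ is the probability that two standard normal variables with correlation $r$ both exceed $z$. Its derivative in $r$ is their joint density at $(z,z)$, which is at most $\varphi(z)(1-r)^{-1/2}$. Thus
$$\sum_mb_m^2(1-r^m)\le2\varphi(z)(1-r)^{1/2}.$$
Taking $r=1-1/N$ gives $\sum_{m\ge N}b_m^2\le4\varphi(z)N^{-1/2}$. Therefore
$$\sum_mm^{1/4}b_m^2\le C\varphi(z)=CE(\zeta1_{[\zeta>z]}).$$

As a function of one $\zeta_i$, $F$ is constant or is the indicator of an upper half line. Integrate the last inequality over the other variables. The Hermite coefficients $F_\alpha$ of $F$, indexed by finitely supported multi-indices, then satisfy
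$$\sum_\alpha\alpha_i^{1/4}F_\alpha^2\le CE(\zeta_iF).\tag{5.2}$$

Put $u_j=2^{j-J}$ for $j\le J$ and $u_j=1+j-J$ for $j>J$. Let $\lambda(\alpha)=\sum_ju_j\sum_{i\in I_j}\alpha_i^{1/4}$. By (5.1) and (5.2),
$$\sum_{\lambda(\alpha)>k}F_\alpha^2\le Ck^{-1}\sum_ju_j2^{-j/2}\le Ck^{-3/2}.$$
The number of $\alpha$ with $\lambda(\alpha)\le k$ is at most
$$e^k\prod_j\Big(\sum_{m\ge0}e^{-u_jm^{1/4}}\Big)^{|I_j|}.$$
The logarithm of the inner sum is at most $C(1+J-j)$ for $j\le J$, and at most $Ce^{J-j}$ for $j>J$. Since $|I_j|\le3\cdot2^j$ and $2<e$, the whole expression is at most $e^{Ck}$. The corresponding Hermite polynomials span the required subspace. ∎

THEOREM 5.1. *For each $M>1$ there are positive constants $C_1$ and $C_2$, depending only on $a$, $b$ and $M$, such that for large $n$*
$$C_1(\log n)^{-3/2}\le\inf_{\tilde f_n}\sup_{f\in\mathcal F_M}E\|\tilde f_n-f\|_1\le C_2(\log n)^{-3/2},$$
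*the infimum being over all estimates based on $n$ observations.*

PROOF. *Upper bound.* Put $\delta=k^{-3/2}$. The unit ball of a Euclidean space of dimension $N$ has a $\delta^{1/2}$-net with at most $(3\delta^{-1/2})^N$ points. For indicators, $L_1$ distance is squared $L_2$ distance. By Lemma 5.1, then, $\mathcal L$ has a $C\delta$-net in $L_1$ with at most $\exp(e^{Ck})$ members.

Each $f\in\mathcal F_M$ is uniformly within $M/m$ of $(M/m)\sum_{i=1}^m1_{[f>iM/m]}$. Take $m=\lceil1/\delta\rceil$ and enlarge $C$. It follows that $\mathcal F_M$ also has a $C\delta$-net with at most $\exp(e^{Ck})$ members.

If a class of densities has a $\delta'$-net with $N'\ge2$ members, Yatracos's minimum distance estimate [21] has $L_1$ risk at most $C[\delta'+(n^{-1}\log N')^{1/2}]$ over the class. The bound follows on taking $k$ to be the integer part of a small multiple of $\log n$.

*Lower bound.* By scaling we may assume $b-a=1$. Divide $[a,b]$ into $k$ equal intervals. Let $\chi_i(x)$ be $k^{3/2}$ times the difference between the integrals of $x$ over the right and left halves of the $i$th interval. Under $\mu$ the $\chi_i$ are independent centered normal variables of variance $1/12$, and
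$$\sum_i|\chi_i(x)-\chi_i(y)|\le k^{3/2}\int|x-y|\,dt.\tag{5.3}$$

We partition $\Omega$ by randomly shifted scores, in the manner of [16]. For $\sigma\in\{-1,1\}^k$ let $Y_\sigma$ be independent standard Gumbel variables. Put
$$s_\sigma(x)=\sigma\cdot\chi(x)+Y_\sigma,\qquad\phi_\sigma=\min\{1,(s_\sigma-\max_{\tau\ne\sigma}s_\tau)^+\}.$$
Let $\beta=\frac12k^{-3/2}$ and $D_\sigma=[-\beta\phi_\sigma<\int x\,dt\le0]$. These sets are disjoint; write $m_\sigma=\mu(D_\sigma)$. By (5.3), each function $\int x\,dt+\beta\phi_\sigma(x)$ is isotone. Hence, for every set $\Theta$ of sign vectors,
$$L_\Theta=\Big[\int x\,dt>0\Big]\cup\bigcup_{\sigma\in\Theta}D_\sigma\in\mathcal L.$$

Put $p_\sigma(x)=\prod_ie^{\sigma_i\chi_i(x)}/(2\cosh\chi_i(x))$, so that $\sum p_\sigma=1$. For fixed $x$, the probability that $s_\sigma$ exceeds every other score by more than $t$ is
$$\frac{p_\sigma e^{-t}}{p_\sigma e^{-t}+1-p_\sigma}.$$
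Taking $t=1$, we obtain for some $c_1>0$
$$E\sum_\sigma m_\sigma\ge e^{-1}\mu\Big[-\beta<\int x\,dt\le0\Big]\ge2c_1\beta.$$
Taking $t=0$, we obtain
$$E\sum_\sigma m_\sigma^2\le\sum_\sigma\iint\min\{p_\sigma(x),p_\sigma(y)\}\,d\mu\,d\mu\le\sum_\sigma\Big(\int p_\sigma^{1/2}d\mu\Big)^2=r^k.$$
Here $r=2[\int(e^{\chi_1}/2\cosh\chi_1)^{1/2}d\mu]^2$ does not depend on $k$, and $r<1$ by the strict Schwarz inequality.

Let $k$ be the least integer with $r^k\le n^{-3}$, so that $\beta$ is of order $(\log n)^{-3/2}$. For large $n$ we have $E\sum(m_\sigma-n^2m_\sigma^2)\ge c_1\beta$. We may therefore fix the $Y_\sigma$ so that the set $\mathcal S=\{\sigma:m_\sigma\le n^{-2}\}$ satisfies $\sum_{\mathcal S}m_\sigma\ge c_1\beta$.

We finish with Assouad's argument. For $\Theta\subset\mathcal S$ put
$$f_\Theta=\frac{1+(M-1)1_{L_\Theta}}{1+(M-1)\mu(L_\Theta)}\in\mathcal F_M.$$
Since $\mu(L_\Theta)=\frac12+O(\beta)$, there is $c_2>0$ such that, for large $n$, $f_\Theta\ge1+c_2$ on $L_\Theta$ and $f_\Theta\le1-c_2$ elsewhere. Given an estimate $\tilde f_n$, guess that $\sigma\in\Theta$ exactly when $\tilde f_n>1$ on more than half of $D_\sigma$. A wrong guess contributes at least $c_2m_\sigma/2$ to $\|\tilde f_n-f_\Theta\|_1$.

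Adding one element to $\Theta$ changes $f_\Theta$ by $O(n^{-2})$ in $L_1$. It thus changes the law of the sample by $O(1/n)$ in total variation. If $\Theta$ is uniformly distributed, each guess is therefore wrong with probability at least $1/4$ for large $n$. The average risk is at least $c_1c_2\beta/8$. ∎

Theorems 4.1 and 5.1, with Fatou's lemma, give the following comparison.

COROLLARY 5.1. *Let $M>1$. There are estimates $\tilde f_n$ such that, for every $f\in\mathcal F_M$, there is $c_f>0$ with*
$$E\|\hat f_n-f\|_1\ge c_f(\log n)\,E\|\tilde f_n-f\|_1\quad\text{for all large }n.$$

**6. On other underlying measures.** Consider a process $\phi(t)B(\psi(t))$ on a compact interval, where $\phi$ and $\psi$ are positive and continuous and $\psi$ is strictly increasing. Its law is carried to one of our measures $\mu$ by an order isomorphism. All the results therefore hold for it, with $Z$ transformed accordingly and with $1/\cosh T$ equal to the correlation between the two end values. The stationary Ornstein–Uhlenbeck process is an example.

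The restriction $a>0$ cannot be removed. If $a=0$, two independent paths cross with probability one, so $L_0=\bigcup L(\omega_i)$ is almost surely null. The functions $1+t1_{L_0}$, $t>0$, are then isotone densities with arbitrarily large likelihood. This is the first of the degenerate cases in Section 5 of [18]. Theorem 4.2 shows how it is approached, since $T\sim\frac12\log(b/a)$ as $a\to0$.

We have not found the value of $\kappa$. Nor have we determined, for non-constant $f$, where the error of $\hat f_n$ lies between the two bounds of Theorem 4.1.
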